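\documentclass[aps,pra,onecolumn,notitlepage]{revtex4-1}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\HS}{\mathcal{H}_S}
\newcommand{\HI}{\mathcal{H}_I}
\newcommand{\En}{\mathcal{E}_n}
\newcommand{\Qi}{\mathbb{Q}(i)}
\newcommand{\ini}{\mathrm{in}}
\newcommand{\out}{\mathrm{out}}
\newcommand{\up}{{\uparrow}}
\newcommand{\dn}{{\downarrow}}
\newcommand{\kb}[2]{|#1\rangle\langle #2|}

\begin{document}

\title{Subspace Stabilization Is Undecidable for Quantum Systems with Time-Delayed Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We consider finite-level open quantum systems whose memory comes from delay loops: a vacuum field couples linearly to one system operator and, after a fixed delay, to another. No Born approximation is made. For Lindblad systems, subspace invariance and attractivity are decided by linear algebra. We prove that no algorithm decides them in the presence of delay, when the number of levels is part of the input. Invariance is undecidable for a single loop of delay $2\pi$ and matrices with Gaussian rational entries. Attractivity of a dark state is undecidable for three such loops together with Markovian channels. On the positive side, a dark subspace attracts all initial states of the system and its loops if and only if an explicit finite-dimensional test succeeds at some time, and convergence is then exponential. We also determine the possible regions of attractivity for Gaussian rational networks with delays $1$ and $\theta\in(0,1)$. Apart from rational $\theta$, they are exactly the effectively open sets, and they can be realized without tuning any coupling strength. Examples illustrate the results.
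\end{abstract}

\maketitle

\section{Introduction}

Engineered dissipation can steer a quantum device into a prescribed subspace and hold it there. Qubit reset, entanglement generation and the initialization of protected codes are tasks of this kind. Ticozzi and Viola divided the task into two properties, invariance and attractivity, and characterized both for Lindblad equations by algebraic conditions \cite{TV08,TV09}. An algorithm that checks these conditions was given in \cite{TLCV12}. For a finite-level Markovian system, the analysis of stabilization is thus a finite computation.

Many devices have memory. Zhang, Liu, Dong, Feng and Pan \cite{ZLDFP19} asked for the corresponding conditions in the non-Markovian regime, and named field propagation delay as a motivating case. They studied the time-convolution equation that the Born approximation gives for the input-output model of \cite{ZLWJN13}. For a scalar integrable kernel, they obtained necessary and sufficient conditions for invariance and sufficient conditions for attractivity. This leaves open whether the dynamics behind the approximation admits a checkable characterization.

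We answer this question for propagation delays, in the standard model of time-delayed coherent feedback \cite{Grimsmo15,PZ16}. The evolution of this model over a finite time can be computed \cite{Grimsmo15,PZ16,Trivedi22}. Its stability has been analysed in cases that reduce to classical delay equations, such as linear systems and sectors with few excitations \cite{Kraft16,Ding23}. For general finite-level systems we prove the following.
\begin{enumerate}
\item Invariance is undecidable, already for one loop of delay $2\pi$, no other channel, and matrices with entries in $\Qi$ (Theorem \ref{thm:inv}).
\item A dark subspace attracts every initial state of the system and its loops if and only if a finite-dimensional test succeeds at some time. Convergence is then exponential (Theorem \ref{thm:test}).
\item That time has no computable bound. Attractivity of a dark state is undecidable for three loops of delay $2\pi$ together with Markovian channels (Theorem \ref{thm:att}).
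\item For entries in $\Qi$ and delays $1$ and $\theta\in(0,1)$, the values of $\theta$ at which a dark state is attractive form an effectively open set. Every such set occurs, up to rational points (Theorem \ref{thm:chart}).
\end{enumerate}
The number of levels is part of the input, and the two ends of a loop may couple to different operators. All results concern the exact dynamics with delta-function kernels, rather than the Born equation.

Undecidability is known for the spectral gap and for rapid mixing of lattice models of unbounded size \cite{CPW15,DCST26,Mixing26}. It is also known for fixed points of nonlinear bosonic Lindbladians \cite{KMHM26} and for control by arbitrarily long sequences of operations \cite{BP20}. Delayed feedback combined with external pulses and measurements is universal for quantum computation \cite{PCZL17}. Here the system is finite and autonomous, the fields are free, the coupling is linear, and the memory kernel has bounded support. Our one-loop construction stores an unbounded counter in the frequency of a single photon and tests it by interference. The two-delay construction adapts ideas from timed automata: the use of an irrational constant, due to Miller \cite{Miller00}, and the avoidance of equality tests, due to Henzinger and Raskin \cite{HR00} and Doyen \cite{Doyen07}.

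Section II defines the model. Section III treats invariance, and Section IV treats attractivity. Section V gives examples, and Section VI lists open questions.

\section{Non-Markovian System Model}

The system has a finite-dimensional Hilbert space $\HI$ and a Hamiltonian $H$. A \emph{loop} $c$ consists of a white-noise field $b_c$, a delay $\tau_c>0$, an entrance operator $L_c$ and an exit operator $M_c$. A \emph{Markovian channel} $k$ consists of a white-noise field $d_k$ and an operator $J_k$. All fields are independent. A \emph{network} has finitely many loops and channels, and its total Hamiltonian is \cite{Grimsmo15,PZ16}
\begin{equation}\label{model}
H_{\rm tot}(t)=H+i\Big[\sum_c\big(L_cb_c^\dagger(t)+M_cb_c^\dagger(t-\tau_c)\big)+\sum_kJ_kd_k^\dagger(t)-\mathrm{h.c.}\Big].
\end{equation}
The memory kernel between the two ends of loop $c$ is $\delta(t-\tau_c)$. We write $\tau=\max_c\tau_c$, $\tau_{\min}=\min_c\tau_c$, and
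\begin{equation}
K=-iH-\tfrac12\sum_XX^\dagger X,
\end{equation}
where $X$ runs over all the \emph{coupling operators} $L_c,M_c,J_k$.

During an interval $[s,t]$ of length at most $\tau_{\min}$, the coupling operators meet disjoint field segments. On such an interval, (\ref{model}) stands for the Hudson--Parthasarathy equation
\[
dU=\Big[\sum_X\big(X\,dB_X^\dagger-X^\dagger dB_X\big)+K\,dt\Big]U
\]
with independent noises $B_X$. It has a unique unitary solution \cite{HP84}. Products of these steps define $U(t,s)$ for all $t\ge s$. We write $\Psi_t=U(t,0)\Psi_0$ for the total state.

The photon created by $b_c^\dagger(s)$ has \emph{label} $s$. It is \emph{in the loop} at time $t$ if $t-\tau_c<s<t$. All incoming fields, which have positive labels, start in the vacuum. A photon that has left its loop never interacts again. The joint state of the system and its loops therefore evolves by a semigroup of quantum channels.

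We use the following form of the solution. A \emph{history} on $[0,T]$ is a sequence of events at times $0<t_1<\dots<t_n<T$, each with an operator $Y_j$. There are two kinds of event.
\begin{itemize}
\item An \emph{emission} has $Y_j=L_c$, $M_c$ or $J_k$. An emission through some $J_k$ is called a \emph{click}.
\item An \emph{absorption} has $Y_j=-M_c^\dagger$. It removes the photon with label $t_j-\tau_c$, which was either emitted by $L_c$ exactly $\tau_c$ earlier or was in the loop initially.
\end{itemize}
If the system starts in $\psi$ with empty loops, the amplitude of the history is
\begin{equation}\label{history}
e^{K(T-t_n)}Y_n\,e^{K(t_n-t_{n-1})}\cdots Y_1\,e^{Kt_1}\psi .
\end{equation}
The wave function of $\Psi_T$ at a configuration of surviving photons is the sum of (\ref{history}) over the histories that leave this configuration, integrated over the labels of the absorbed photons. If the loops initially hold photons, $\psi$ is replaced by the value of the initial wave function at those photons. For one step this is Maassen's kernel formula \cite{Maassen85}, and composing the steps gives the general case. The operators $L_c^\dagger$ and $J_k^\dagger$ do not occur as events, because their inputs are empty.

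Divide each loop into $n$ equal cells. Let $\En$ be the space of states of the system and loops that have at most $n$ photons, all in modes that are constant on each cell. It is finite-dimensional, and we use its occupation-number basis. A function of real parameters is \emph{computable} if an algorithm approximates it to any accuracy, given access to approximations of the parameters.

\begin{lemma}\label{lem:comp}
Let $P$ be a projection of the system, possibly multiplied by the projection onto empty loops at time $T$. The matrix of $U(T,0)^\dagger PU(T,0)$ on $\En$ is a continuous and computable function of $T$, $P$, the delays and the network matrices.
\end{lemma}

\begin{proof}
Expand a matrix element according to the number $j$ of surviving photons and the numbers $k,k'$ of photons absorbed in the two histories. The corresponding term is at most $C^{j+k+k'+1}/(j!\,k!\,k'!)$ in modulus, with $C$ computable and locally uniform in the parameters. Each term is an integral of a bounded function over the photon labels. This function is a sum of products of matrix exponentials on each cell of a finite arrangement of hyperplanes. The normals of the hyperplanes are fixed, and their offsets are linear in $T$ and the delays. Such an integral is continuous, and Riemann sums compute it.
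\end{proof}

\section{Subspace Invariance}

Let $\HS\subset\HI$ be a subspace with projection $P_S$.

\begin{definition}[Subspace Invariance]
$\HS$ is invariant if $P_S\Psi_t=\Psi_t$ for all $t\ge0$ whenever the system starts in $\HS$ with empty loops.
\end{definition}

A decision problem is $\Sigma_1$-complete if it is equivalent to the halting problem under computable many-one reductions. It is $\Pi_1$-complete if its complement is $\Sigma_1$-complete. In both cases it is undecidable.

\begin{theorem}[Subspace Invariance]\label{thm:inv}
Consider networks $(H,L,M)$ with one loop of delay $2\pi$, no Markovian channel, and entries in $\Qi$. Deciding whether a coordinate subspace of codimension one is invariant is $\Pi_1$-complete.
\end{theorem}

The proof needs three lemmas. Throughout this section $\tau=2\pi$.

A \emph{program} consists of a finite-dimensional space $V=\bigoplus_{n\ge0}V_n$ and three matrices $G,E,A$ over $\Qi$. Each $V_n$ is a coordinate subspace, whose vectors have \emph{degree} $n$, and $V_0$ has the basis $|\ini\rangle,|\out\rangle$. The matrix $G$ preserves the degree, $E$ raises it by one, and $A$ lowers it by one. The amplitude of the program is
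\begin{equation}\label{amp}
a(T)=\sum_{k\ge0}\ \int_{0<s_1<\dots<s_k<T-\tau}
\langle\out|e^{G(T-t_{2k})}Y_{2k}\cdots e^{G(t_2-t_1)}Y_1e^{Gt_1}|\ini\rangle\,d^ks .
\end{equation}
Here $t_1<\dots<t_{2k}$ are the times $s_j$ and $s_j+\tau$ in increasing order, with $Y=E$ at each $s_j$ and $Y=A$ at each $s_j+\tau$. No hermiticity is required of $G$. The first lemma realizes it by the familiar device of adding loss, as in reservoir engineering \cite{MC15}.

\begin{lemma}\label{lem:real}
From a program one can compute a number $\Gamma$ and a one-loop network over $\Qi$, on a space containing $V$ and without Markovian channels, with the following property. If the system starts in $\psi\perp|\out\rangle$ with an empty loop, the population of $|\out\rangle$ at time $T$ is $e^{-\Gamma T}|a(T)|^2|\langle\ini|\psi\rangle|^2$.
\end{lemma}

\begin{proof}
Choose an integer $\Gamma$ for which $Q=\Gamma-G-G^\dagger-E^\dagger E-AA^\dagger$ is positive definite. Gaussian elimination gives $Q=\sum_jq_jv_jv_j^\dagger$, with rational $q_j>0$ and vectors $v_j$ over $\Qi$. By the four-square theorem, each $q_j$ is a sum of two squared moduli of elements of $\Qi$. Hence $Q=Z^\dagger Z$ for a matrix $Z:V\to V'$ over $\Qi$. On $V\oplus V'$, extending all operators by zero, put
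\[
H=\tfrac i2(G-G^\dagger),\qquad L=E+Z,\qquad M=-A^\dagger .
\]
Then $K=G-\Gamma/2$ on $V$, and an absorption acts as $A$. A history that enters $V'$ never leaves it.

A history that ends in $|\out\rangle$ therefore stays in $V$. Suppose it starts in degree $n$ and has $n_L$ emissions through $L$, $n_M$ emissions through $M$, and $n_A$ absorptions. Then $n+n_L+n_M-n_A=0$ and $n_A\le n_L$. So $n=n_M=0$, and every photon is absorbed. By (\ref{history}), these histories sum to $e^{-\Gamma T/2}a(T)\langle\ini|\psi\rangle$.
\end{proof}

A counter with value $n$ will be a photon whose emission time $p$ has wave function $e^{inp}$ on a window of length $\tau$. This photon must be absorbed and emitted again in every round, and successive windows cannot be aligned exactly. The next lemma gives transfer kernels that preserve plane waves for every alignment in a whole interval.

For $\nu=\pm\frac12$, let $h_\nu$ be the convolution of the three functions $e^{i\nu t}$, $e^{3it/2}$ and $e^{5it/2}$, each restricted to $t>0$. Thus $h_\nu(t)=0$ for $t<0$. Define
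\begin{equation}\label{kernels}
\kappa_\nu(u)=\tfrac12h_\nu(u-\tau)+h_\nu(u-2\tau)+h_\nu(u-3\tau),\qquad
\kappa_0(u)=\mathbf 1_{u>\tau}.
\end{equation}

\begin{lemma}\label{lem:kernel}
Let $2\tau<r'-r<3\tau$, $p'\in(r',r'+\tau)$ and $n\in\mathbb Z$. For $\nu\in\{0,\pm\frac12\}$,
\begin{equation}
\int_r^{r+\tau}\kappa_\nu(p'-p)\,e^{inp}\,dp=\mu_\nu(n)\,e^{inp'},
\end{equation}
where
\[
\mu_0(n)=\tau\delta_{n,0},\qquad
\mu_{\pm1/2}(n)=\frac{i}{(n\mp\frac12)(n-\frac32)(n-\frac52)} .
\]
In particular, $\mu_{1/2}$ never vanishes, and $\mu_{1/2}(n)+\mu_{-1/2}(n)$ vanishes exactly when $n=0$.
\end{lemma}

\begin{proof}
The variable $u=p'-p$ ranges over an interval of length $\tau$ inside $(\tau,4\tau)$. There $\kappa_0=1$, which gives $\mu_0$.

Let $\nu=\pm\frac12$. For $t>0$ we have $h_\nu(t)=\sum_{j=1}^3c_je^{i\nu_jt}$, where $(\nu_j)=(\nu,\frac32,\frac52)$ and
\[
\sum_j\frac{c_j}{s-i\nu_j}=\prod_j\frac1{s-i\nu_j}.
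\]
Each $\nu_j$ is half an odd integer, so $h_\nu(t+\tau)=-h_\nu(t)$ for $t>0$. Substitution in (\ref{kernels}) gives $\kappa_\nu(u)=\frac12h_\nu(u-j\tau)$ on $(j\tau,(j+1)\tau)$ for $j=1,2,3$. Thus $\kappa_\nu$ agrees on $(\tau,4\tau)$ with a $\tau$-periodic function. The multiplier is its Fourier integral,
\[
\frac12\int_0^\tau h_\nu(u)e^{-inu}\,du=\sum_j\frac{c_j}{in-i\nu_j}=\prod_j\frac1{i(n-\nu_j)} .
\]
The last claim follows from $(n-\frac12)^{-1}+(n+\frac12)^{-1}=2n/(n^2-\frac14)$.
\end{proof}

A \emph{two-counter machine} is a finite directed graph with distinct starting and halting vertices, where no edge leaves the halting vertex. Each edge carries one operation for each counter: add $\sigma\in\{0,\pm1\}$, test for zero, or test for nonzero. The counters start at zero, and a path is \emph{valid} if all its tests hold. We use deterministic machines, which have at most one valid path from the starting to the halting vertex. Whether this path exists is $\Sigma_1$-complete \cite{Minsky67}.

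\begin{lemma}\label{lem:prog}
From a two-counter machine one can compute a program with the following properties. If the machine does not halt, then $a\equiv0$. If it halts after $N$ steps, then $a(T)=0$ for $T\le(2N+1)\tau$, and $a(T)\ne0$ for all $T$ slightly larger.
\end{lemma}

\begin{proof}
We describe three finite automata that run concurrently: a \emph{controller}, and one \emph{carrier} for each counter. A transition is an emission, an absorption or a silent move. Its weight is one unless stated otherwise. A state may have a frequency $\nu$, so that a stay of duration $t$ contributes $e^{i\nu t}$. Unspecified frequencies are zero. Every photon is absorbed by its owner a time $\tau$ after its emission.

\textbf{The controller.} It uses photons named $w,x,y,z$. Writing $\up$ for emission and $\dn$ for absorption, it performs rounds $k=0,1,\dots$ of the form
\begin{equation}\label{round}
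w\up\ \ y\dn\ \ x\up\ \ w\dn\ \ z\up\ \ y\up\ \ x\dn\ \ z\dn .
\end{equation}
Round $0$ omits $y\dn$. At $w\dn$ the controller chooses any edge that leaves its current vertex of the machine, and moves along it. If it reaches the halting vertex, the next round is the last one. That round consists of $w\up\ y\dn\ w\dn$ and chooses no edge.

Let $r_k$ be the time of $w\up$ in round $k$, and call $(r_k,r_k+\tau)$ the $k$th \emph{window}. The photon $z$ is emitted after $r_k+\tau$ and returns before $r_{k+1}$. The photon $x$ is emitted before $r_k+\tau$, so $y$ is emitted before $r_k+2\tau$, and $y$ returns after $r_{k+1}$. Hence
\begin{equation}\label{gap}
2\tau<r_{k+1}-r_k<3\tau .
\end{equation}
The lower limit can be approached. For small $\varepsilon>0$, take $r_{k+1}=r_k+2\tau+\varepsilon$, and emit $x,z,y$ at the times $r_k+3\varepsilon$, $r_k+\tau+\varepsilon/2$ and $r_k+\tau+2\varepsilon$. These times obey the order (\ref{round}) strictly.

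\textbf{The carriers.} Each carrier \emph{sends} one data photon in each window. Sending is enabled only between $w\up$ and $w\dn$, and $w\dn$ is enabled only after both carriers have sent. The photon returns after $w\dn$, when the next operation has been chosen. The carrier absorbs it and proceeds as follows.
\begin{itemize}
\item For a zero test, it waits until it sends again.
\item For a nonzero test, it branches into the chains $\nu=\frac12$ and $\nu=-\frac12$ described below.
\item For adding $\sigma$, it follows the chain $\nu=\frac12$. It also has an additional frequency $\sigma$ from the next $w\up$ until it sends.
\end{itemize}
The chain $\nu$ visits three states with frequencies $\nu,\frac32,\frac52$, and sends from the third. Each of the two moves between these states is either silent or a \emph{detour}. In a detour the carrier emits a photon, waits for it at frequency zero, and absorbs it. The chain has three branches: no detour, with weight $\frac12$; a detour at the first move only; and detours at both moves. After the last window, both carriers absorb their photons and stop.

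Let $p,p'$ be consecutive sending times of a carrier, and let $r'$ be the start of the window containing $p'$. Integration over the intermediate times gives the weights
\begin{equation}\label{ops}
\kappa_0(p'-p),\qquad(\kappa_{1/2}+\kappa_{-1/2})(p'-p),\qquad e^{i\sigma(p'-r')}\kappa_{1/2}(p'-p)
\end{equation}
for the three operations.

\textbf{The matrices.} A basis vector of $V$ records the states of the three automata and a queue with the names of the photons in flight. Its degree is the length of the queue, which is at most five. An emission appends a name. An absorption is allowed only for the name at the head of the queue, and removes it. We keep only the basis vectors reachable from the initial one, $|\ini\rangle$, and we merge the final ones into $|\out\rangle$. Some photon is in flight in every other state, so $V_0$ is as required.

The entries of $E$, of $A$, and of the off-diagonal part of $G$ are the weights of the emissions, absorptions and silent moves. The diagonal of $G$ is $i$ times the sum of the current frequencies. Photons with a common delay return in their order of emission. In (\ref{amp}), the queue rule therefore says exactly that each named photon is absorbed $\tau$ after its own emission.

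\textbf{The amplitude.} Expand each $e^{Gt}$ in its off-diagonal part, so that the silent moves become events with integrated times. Summing over all interleavings removes every order constraint between the three automata except those stated above. Hence $a(T)$ is a sum, over all paths from the starting to the halting vertex, of integrals over the controller's times. By (\ref{gap}), only finitely many paths contribute for a given $T$.

Fix a path of length $N$ and the controller's times. The integrand is then a product of two factors, one for each carrier. A factor is the integral of the product of the weights (\ref{ops}) over the sending times $p_0,\dots,p_N$. Each $p_k$ ranges over the whole $k$th window, except that $p_N<T-\tau$. Let $\sigma_k$ be the amount added to this counter at step $k$, with $\sigma_k=0$ for a test, and put $n_k=\sigma_1+\dots+\sigma_k$. Integrating $p_0,\dots,p_{N-1}$ in turn by Lemma \ref{lem:kernel} shows that the factor equals
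\begin{equation}\label{factor}
\prod_{k=1}^N\mu^{(k)}(n_{k-1})\,e^{-i\sigma_kr_k}
\int_{r_N}^{\min(r_N+\tau,\,T-\tau)}e^{in_Np}\,dp .
\end{equation}
Here $\mu^{(k)}$ is $\mu_0$, $\mu_{1/2}+\mu_{-1/2}$ or $\mu_{1/2}$, according to the operation at step $k$. The product of the multipliers is nonzero exactly when all tests on this counter hold. Every invalid path therefore contributes zero. In particular, $a\equiv0$ if the machine does not halt.

Suppose that it halts after $N$ steps. Then only one path contributes. We have $r_0>0$ and, by (\ref{gap}), $r_N>2N\tau$. So $a(T)=0$ for $T\le(2N+1)\tau$. For $T=(2N+1)\tau+\eta$ with $\eta>0$, the timing given after (\ref{gap}) shows that the integration region has positive volume. On this region $|r_k-2k\tau|<\eta$ and $|p-2N\tau|<\eta$. All phases in (\ref{factor}) thus tend uniformly to $1$ as $\eta\to0$, and $a(T)\ne0$ for small $\eta$.
\end{proof}

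\begin{proof}[Proof of Theorem \ref{thm:inv}]
Apply Lemma \ref{lem:real} to the program of Lemma \ref{lem:prog}, and let $\HS=|\out\rangle^\perp$. This subspace is invariant exactly when the machine does not halt. Conversely, by Lemma \ref{lem:comp}, a subspace fails to be invariant exactly when one of its basis vectors leaks with positive probability at some rational time. A search that approximates all these probabilities halts exactly in that case.
\end{proof}

\section{Subspace Attractivity}

We now take targets whose invariance is evident. Call $\HS$ \emph{dark} if $H\HS\subset\HS$ and every coupling operator annihilates $\HS$. A history that starts there with empty loops has no events, so $\HS$ is invariant and the loops stay empty. As for classical delay equations, the initial condition in the next definition includes the content of the delay lines.

\begin{definition}[Subspace Attractivity]
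An invariant subspace $\HS$ is attractive if its population tends to $1$ for every initial state of the system and its loops.
\end{definition}

These states form an infinite-dimensional space. We first show that, after two round trips, every state is close to one fixed finite-dimensional subspace. Put $\ell=\sum_c\|L_c\|^2$ and
\begin{equation}
C_*=\ell\tau\big[1+16\tau(\|K\|+2\ell)\big].
\end{equation}

\begin{lemma}\label{lem:compact}
Let $n\ge\tau/\tau_{\min}$ and $t\ge2\tau$. For every initial state, the state of the system and loops at time $t$ has weight at most $C_*/n$ outside $\En$.
\end{lemma}

\begin{proof}
It suffices to treat pure initial states. A photon with label $s>0$ that is still in loop $c$ at time $t$ was emitted by $L_c$ at time $s$. Thus (\ref{history}) gives, for any $t$,
\begin{equation}\label{io}
v_c(s):=b_c(s)\Psi_t=U(t,s)L_c\Psi_s,\qquad\max(0,t-\tau_c)<s<t .
\end{equation}
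This identity extends to all initial vectors by density. From time $\tau$ on, the photon density in loop $c$ is therefore at most $\|L_c\|^2$. In particular, the loops hold more than $n$ photons with probability at most $\ell\tau/n$.

Now let $t\ge2\tau$. Let $s'<s$ be labels in one cell, so that $s'\ge\tau$ and $s-s'\le\delta:=\tau/n$. Write $U=U(s,s')$, and let $F$ project onto the vacuum of all field segments met during $[s',s]$. The density bound gives $\|(1-F)\Psi_{s'}\|^2\le\ell\delta$. Since $FUF=e^{K(s-s')}F$ and $e^{Kt}$ is a contraction, every vector $\Phi$ satisfies
\[
\|(U-1)F\Phi\|^2=2\,\mathrm{Re}\,\langle F\Phi,(1-e^{K(s-s')})F\Phi\rangle\le2\|K\|\delta\|\Phi\|^2 .
\]
Hence $\|(U-1)\Phi\|\le\sqrt{2\|K\|\delta}\,\|\Phi\|+2\|(1-F)\Phi\|$. Apply this to $\Psi_{s'}$ and to $L_c\Psi_{s'}$, noting that $L_c$ commutes with $F$. We obtain
\[
\|v_c(s)-v_c(s')\|^2=\|[L_c,U-1]\Psi_{s'}\|^2\le16\|L_c\|^2(\|K\|+2\ell)\,\delta .
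\]
The mean number of photons in modes orthogonal to the step functions is $\sum_c\int\|v_c-\bar v_c\|^2ds$, where $\bar v_c$ is the cell average of $v_c$. It is therefore at most $16\ell\tau(\|K\|+2\ell)\delta$. Adding the two bounds proves the lemma.
\end{proof}

Let $\Pi$ project onto the states in which the system lies in $\HS$ and the loops are empty. Let $p_t(\rho)$ be the probability of $\Pi$ at time $t$ for the initial state $\rho$.

\begin{theorem}[Subspace Attractivity]\label{thm:test}
Let $\HS$ be dark, and fix $n>\max(100C_*,\tau/\tau_{\min})$. Then $\HS$ is attractive if and only if there is a $T$ such that
\begin{equation}\label{test}
p_T(\Psi)>\tfrac12\quad\text{for every unit vector }\Psi\in\En .
\end{equation}
In that case, every initial state satisfies
\begin{equation}\label{rate}
1-p_t(\rho)\le(2/3)^{\lfloor t/(T+2\tau)\rfloor}.
\end{equation}
Among networks for which $\HS$ is dark, attractivity is an open condition on the matrices and delays. There is an algorithm that, given access to approximations of these parameters, halts exactly when $\HS$ is attractive.
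\end{theorem}

\begin{proof}
\textbf{Necessity.} If $\HS$ is attractive, then $\|L_c\Psi_s\|\to0$, because $L_cP_S=0$. By (\ref{io}), the mean number of photons in the loops tends to zero. So $p_t\to1$ for each initial state. The convergence is uniform on the unit sphere of the finite-dimensional space $\En$.

\textbf{Sufficiency.} Let $\Lambda_t$ be the Heisenberg semigroup of the system and loops, and put $D_t=\Lambda_t(1-\Pi)$. Then $0\le D_t\le1$ and $D_t\Pi=0$. Let $\rho'$ be any state reached at time $2\tau$, and let $P_n$ project onto $\En$. In the Hilbert--Schmidt norm, (\ref{test}) and Lemma \ref{lem:compact} give
\[
\|D_T^{1/2}\rho'^{1/2}\|_2\le\|D_T^{1/2}P_n\|+\|(1-P_n)\rho'^{1/2}\|_2\le\frac1{\sqrt2}+\frac1{10}<\sqrt{\frac23}.
\]
Thus $D_{T+2\tau}\le\frac23$. Since $D_{T+2\tau}\Pi=0$, this improves to $D_{T+2\tau}\le\frac23(1-\Pi)$. Iteration, as in Doeblin's argument for Markov chains, gives (\ref{rate}).

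Finally, (\ref{test}) and the condition on $n$ are strict inequalities between continuous computable quantities, by Lemma \ref{lem:comp}. They define an open set of parameters, and a search over rational $T$ detects when they hold.
\end{proof}

To show that this search cannot be turned into a decision procedure, we convert a single successful history into global convergence. Consider a network with two distinct basis states $|\ini\rangle$ and $|\out\rangle$. Say that it \emph{accepts} if, starting from $|\ini\rangle$ with empty loops, the population of $|\out\rangle$ is positive at some time. We shall restart the network until it succeeds. Photons left over from failed attempts must not disturb later ones. We exclude them with two alternating waiting phases, in the spirit of the alternating-bit protocol \cite{BSW69}.

\begin{lemma}\label{lem:reset}
From a network $\mathcal N$ with longest delay $\tau$, one can construct a network $\mathcal N'$ with a dark state $g$ by adding nine levels, two loops of delay $\tau$, and Markovian channels. All new matrix entries are $0$ or $1$. If $\mathcal N$ accepts, then $g$ is attractive. If $\mathcal N$ does not accept, then $g$ is never populated from $|\ini\rangle$ with empty loops.
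\end{lemma}

\begin{proof}
Add the level $g$ and, for $\xi\in\{\alpha,\beta\}$, the levels $R_\xi,\xi_0,\xi_1,\xi_2$. Extend the old operators by zero. The new loops have $L_\xi=\kb{\xi_1}{\xi_0}$ and $M_\xi=\kb{\xi_1}{\xi_2}$. Write $q\to q'$ for a separate Markovian channel with operator $\kb{q'}q$. Add the channels
\begin{gather*}
\out\to g,\qquad q\to R_\alpha\quad\text{for every other old basis state }q,\\
R_\xi\to\xi_0,\qquad\xi_j\to R_\xi\quad(j=0,1,2),\qquad\alpha_2\to R_\beta,\qquad\beta_2\to\ini .
\end{gather*}
On the old space, $K$ becomes $K-\frac12$. On the new levels it is real and diagonal.

\textbf{Suppose that $\mathcal N$ does not accept.} A history from $|\ini\rangle$ with empty loops cycles through three phases: an attempt in the old space, a phase $\alpha$ in the levels $R_\alpha,\alpha_j$, and a phase $\beta$ in the levels $R_\beta,\beta_j$. Photons enter loop $\xi$ only during phase $\xi$, and this phase can end only after an absorption from loop $\xi$. If loop $\xi$ is empty when phase $\xi$ begins, the phase therefore lasts longer than $\tau$, and all other loops are empty when it ends. By induction, every completed phase $\alpha$ or $\beta$ lasts longer than $\tau$. Hence the old loops are empty at the start of each attempt.

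Fix a configuration of surviving photons that contains the click $\out\to g$ at time $t$. The clicks determine the starting time $s$ of the last attempt. In the old loop fields, photons from this attempt have labels above $s-\tau$, and those from earlier attempts have labels below $s-2\tau$. The sum over histories therefore factorizes at $s$. Its last factor is $e^{-(t-s)/2}$ times the $|\out\rangle$ component of the wave function of $\mathcal N$ at time $t-s$. This component vanishes, so $g$ is never populated.

\textbf{Suppose that $\mathcal N$ accepts.} From $\alpha_0$ with empty loops, the system reaches $g$ with positive probability. To see this, consider configurations with no photon in the fields $\alpha,\beta$, whose clicks in the new channels are
\[
\alpha_2\to R_\beta,\qquad R_\beta\to\beta_0,\qquad\beta_2\to\ini,\qquad\out\to g .
\]
Each waiting phase then contains one emission and its absorption, with an integrand of fixed sign. The attempt contributes a nonzero wave function for an interval of durations, by Lemma \ref{lem:comp}. The same argument applies from $\beta_0$.

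Now take any initial state. Let $p_g(t)$ be the population of $g$, and let $p_R(t)$ be the total population of $R_\alpha$ and $R_\beta$. Different click records are orthogonal, so their probabilities add. The record with no click after $t$ contributes $p_g(t)$ to the later population of $g$. Consider next the records whose first click after $t$ is some $R_\xi\to\xi_0$, at a time in $(t+\tau,t+\tau+1)$. They have total probability $e^{-\tau}(1-e^{-1})p_R(t)$. The level $R_\xi$ is decoupled from all loops, so the loops are empty at this click. By the previous paragraph, there are constants $c,T_0>0$ with
\[
p_g(t+T_0)\ge p_g(t)+c\,p_R(t).
\]
Integration gives $\int_0^\infty p_R\,dt\le T_0/c$.

The projection onto $\{R_\alpha,R_\beta,g\}$ commutes with $H$ and with all loop operators. Its quantum It\^o equation thus contains only Markovian noises, which have vacuum inputs. Every other basis state jumps into this set at rate at least one. Hence
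\[
\frac d{dt}(p_R+p_g)\ge(1-p_R-p_g)-p_R ,
\]
and so $\int_0^\infty(1-p_g)\,dt\le1+2T_0/c$. Since $p_g$ is nondecreasing, it tends to $1$.
\end{proof}

\begin{theorem}[Undecidability of Attractivity]\label{thm:att}
Consider networks with three loops of delay $2\pi$, finitely many Markovian channels, and entries in $\Qi$. Deciding whether a dark basis state is attractive is $\Sigma_1$-complete. The problem remains undecidable if only initial states with empty loops are admitted. Moreover, no total computable function of the network bounds, for all attractive cases, the time needed to reach target population $\frac12$.
\end{theorem}

\begin{proof}
Lemmas \ref{lem:real} and \ref{lem:prog} turn a two-counter machine into a one-loop network that accepts exactly when the machine halts. Lemma \ref{lem:reset} then gives the reduction for both classes of initial states. Theorem \ref{thm:test} gives membership in $\Sigma_1$.

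Suppose that the machine halts after $N$ steps. The factorization in Lemma \ref{lem:reset} shows that, from $|\ini\rangle$ with empty loops, $g$ has population zero up to time $(2N+1)\tau$. A computable bound on the convergence time would therefore bound $N$ and decide halting.
\end{proof}

The construction above uses a resonance between the level frequencies and the delay. With two delay values no tuning is needed, and we can also describe how attractivity may depend on their ratio. A set of reals is \emph{effectively open} if it is the union of a computable sequence of open intervals with rational endpoints, some of which may be empty.

\begin{theorem}[Regions of Attractivity]\label{thm:chart}
Consider a network over $\Qi$ with a dark basis state $g$, three loops of delay $1$, one loop of delay $\theta\in(0,1)$, and finitely many Markovian channels. Let $\Theta$ be the set of $\theta$ for which $g$ is attractive.

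(i) $\Theta$ is effectively open.

(ii) From any effectively open $\mathcal U\subset(0,1)$, given by an algorithm for its intervals, one can compute such a network with $H=0$, all entries in $\{0,1\}$, and
\begin{equation}
\mathcal U\setminus\mathbb Q\subset\Theta\subset\mathcal U .
\end{equation}
For this network, $\Theta$ is unchanged if the entries equal to $1$ are replaced by arbitrary nonzero complex numbers.
\end{theorem}

\begin{proof}
A halting run of the algorithm in Theorem \ref{thm:test} uses only finitely many approximations of $\theta$, and so certifies an open interval. Enumerating these runs proves (i). We prove (ii) in four steps, with $\tau_1=1$ and $\tau_2=\theta$.

\textbf{Step 1: from graphs to networks.} Take a finite directed graph with vertices $\ini$ and $\out$, whose edges are labelled $c\up$ or $c\dn$ with $c\in\{1,2\}$. Suppose that its vertices have degrees in $\mathbb N^2$, that $\ini$ and $\out$ have degree zero, and that $c\up$ and $c\dn$ change component $c$ by $+1$ and $-1$. A \emph{run} is a path from $\ini$ to $\out$, with strictly increasing times for its edges, in which the $j$th $c\dn$ occurs exactly $\tau_c$ after the $j$th $c\up$.

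Use the vertices as levels. For each edge $e$ from $q$ to $q'$, add levels $e_0,e_1$ and Markovian channels $q\to e_0$ and $e_1\to q'$. Put $H=0$ and
\[
L_c=\sum_{e\text{ labelled }c\up}\kb{e_1}{e_0},\qquad
M_c=\sum_{e\text{ labelled }c\dn}\kb{e_0}{e_1}.
\]
Then $K$ is real and diagonal. By the degree count of Lemma \ref{lem:real}, a history from $\ini$ to $\out$ has no emission through $M_c$ and absorbs every loop photon. It therefore defines a run.

Conversely, given a run, place the two clicks of each edge just before and just after its event. The clicks determine the path, so all histories with these clicks that end in $\out$ have the same phase. The admissible click and emission times form a nonempty open set. Thus the network accepts exactly when a run exists.

\textbf{Step 2: exact recirculation.} A \emph{pulse machine} has a finite control, which records how many pulses are in each loop. A transition either launches a pulse at an arbitrary time, or takes place at the instant when a pulse returns. A returning pulse must at that instant be sent into one of the loops or discarded. In a run, all transitions occur at distinct times, and the machine starts and ends without pulses.

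Represent a pulse by two photons that bracket it. Replace each transition by a block of edges:
\[
\text{launch into }c:\ c\up\,c\up,\qquad
\text{transfer from }c\text{ to }c':\ c'\up\,c\dn\,c\dn\,c'\up,\qquad
\text{discard from }c:\ c\dn\,c\dn .
\]
We claim that the resulting graph has a run exactly when the machine does.

Given a machine run with times $t_j$, put the emissions of the $j$th block at $t_j\pm j\varepsilon$. Its absorptions then occur at $t_j\pm j'\varepsilon$, where $j'<j$ is the transition that sent the pulse. For small $\varepsilon$, this is a run of the graph.

Given a run of the graph, assign to each launch a time between its two emissions. Assign to each other transition the time at which its pulse was sent, plus $\tau_c$. By induction, this time lies between the two absorptions of its block, and hence between the two emissions if there are any. The blocks are consecutive, so these times increase strictly and give a machine run.

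\textbf{Step 3: counters on a circle.} A pulse that is always returned to loop $1$ marks a fixed point of $\mathbb R/\mathbb Z$. The control stores the queue of pulse names in each loop. It thus knows the cyclic order of the points whenever all pulses are in loop $1$. Sending a pulse once through loop $2$ rotates its point by $\theta$. The control sees whether it passes another point, because that pulse then returns in the meantime.

Launch pulses $u,z_1,\dots,z_m,v,y$ into loop $1$, in this order, before any of them returns. Let $I$ be the arc from $u$ to $v$. Counter $j$ has value $n$ if $z_j$ has been rotated by $n\theta$ relative to $u$ and $v$. The operations are as follows.
\begin{itemize}
\item To increment, rotate $z_j$. If it lands in $I$, the machine has no further transition.
\item To decrement a nonzero counter, rotate all the other points once.
\item To test for zero, check whether $z_j\in I$.
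\end{itemize}
The test is correct in every run. Indeed, the position for the value $0$ lies in $I$, and the position for each positive value was checked to lie outside $I$ when that value was first reached.

The pulse $y$ measures $\theta$. A \emph{probe} rotates $y$ alone and reports whether it passed $u$. If $n$ probes give $s$ passes, then $|n\theta-s|<1$. Let the machine perform probes $n=1,2,\dots$, and stop as soon as
\[
\Big(\frac{s-1}n,\frac{s+1}n\Big)
\]
lies in one of the first $n$ intervals of $\mathcal U$. It then discards all pulses. Finitely many counters suffice for this computation \cite{Minsky67}. If a run exists, then $\theta\in\mathcal U$.

Conversely, let $\theta\in\mathcal U$ be irrational. Choose the initial positions of $u$ and $y$ with difference outside $\mathbb Z+\theta\mathbb Z$. With correct counters the computation stops, and it uses counter values up to some $N$. Choose $I$ so that it avoids $y$ and is shorter than the distance from each of $\theta,\dots,N\theta$ to $\mathbb Z$. Choose the remaining initial positions so that no difference of two points lies in the countable set $\mathbb Z+\theta\mathbb Z$. Then no increment lands in $I$, and no two transitions coincide. So a run exists.

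\textbf{Step 4: attractivity.} Apply Lemma \ref{lem:reset} to the network from Steps 1--3. This adds two loops of delay $1$ and gives $\mathcal U\setminus\mathbb Q\subset\Theta\subset\mathcal U$.

If the nonzero entries are changed, $K$ remains real and diagonal. For a given click record, each integrand in Step 1 and in the waiting phases changes by a fixed phase and a positive factor. The same is true when the restart rates depend on the level. The inequalities in Lemma \ref{lem:reset} hold with other positive constants. Hence $g$ is still attractive exactly when a run exists.
\end{proof}

\begin{corollary}
For every fixed irrational $\theta\in(0,1)$, attractivity of a dark state is undecidable for networks with delays $1$ and $\theta$, with $H=0$, and with entries in $\{0,1\}$.
\end{corollary}

\begin{proof}
Given a Turing machine, let the $n$th interval of $\mathcal U$ be $(0,1)$ if the machine halts within $n$ steps, and empty otherwise. Apply Theorem \ref{thm:chart}(ii).
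\end{proof}

\begin{remark}
Theorem \ref{thm:test} gives every successful dark-state design a finite certificate and a convergence rate. By Theorem \ref{thm:att}, no algorithmically checkable family of certificates can cover all unsuccessful designs.
\end{remark}

\section{Examples}

\textbf{A leak that the Born approximation misses.} Take seven levels $|0\rangle,\dots,|6\rangle$, $H=0$, and two loops with delays $1$ and $\theta$:
\[
L_1=\kb10,\qquad M_1=\kb56,\qquad L_2=\kb21+\kb43,\qquad M_2=\kb23+\kb45 .
\]
Let $\HS=|6\rangle^\perp$. A history from $\HS$ with empty loops reaches $|6\rangle$ only if it starts in $|0\rangle$ and has the form $1\up\,2\up\,2\dn\,2\up\,2\dn\,1\dn$. Two trips through the second loop must thus fit into one trip through the first. Put $\eta=1-2\theta$. For $\eta>0$ and $T>1$, formula (\ref{history}) gives the amplitude
\[
-(T-1)\,e^{-(T-1+\eta)/2}\int_0^\eta(\eta-x)\,e^{-x/2}\,dx ,
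\]
where $x$ is the time spent in $|3\rangle$. Hence $\HS$ is invariant if and only if $\theta\ge\frac12$.

The Born equation consists of the four Lindblad dissipators and the terms $[L_c\rho(t-\tau_c),M_c^\dagger]+\mathrm{h.c.}$ All the operators $X$, $X^\dagger X$ and $M_c^\dagger L_c$ preserve $\HS$. That equation therefore predicts invariance for every $\theta$.

\textbf{One fixed device.} Let $\mathcal U$ be the union of the intervals $(\frac1{j+1},\frac1j)$ over those $j\ge1$ for which the $j$th Turing machine halts. Theorem \ref{thm:chart} gives a single network whose dark state is attractive at $\theta=(j+2^{-1/2})^{-1}$ exactly when machine $j$ halts. Only the length of one loop varies.

\textbf{Attractivity at all computable irrational delays, but few others.} We use a standard cover of the computable reals (compare \cite{ML66}). Fix a rational $\varepsilon>0$. For each $j\ge1$, run the $j$th Turing machine on the input $\delta_j=2^{-j-1}\varepsilon$. If it returns a rational $q$, add $(q-\delta_j,q+\delta_j)\cap(0,1)$ to $\mathcal U$. Then $\mathcal U$ contains every computable number in $(0,1)$ and has measure at most $\varepsilon$. The resulting network stabilizes $g$ for every computable irrational $\theta$. Yet it fails to do so on a set of delays of measure at least $1-\varepsilon$.

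\section{Conclusion and Future Work}

The algebraic theory of subspace stabilization for Lindblad systems has no algorithmic counterpart for general finite-level networks with delayed feedback. One loop makes invariance undecidable. Three equal loops and Markovian channels make attractivity of a dark state undecidable. What remains is a necessary and sufficient finite-time test for dark subspaces, with exponential convergence whenever it succeeds. For two delay values, Theorem \ref{thm:chart} shows that effective openness is the only general restriction on the region of attractivity at irrational ratios.

Our constructions use many levels, delta-function kernels, and different operators at the two ends of a loop. We do not know whether undecidability persists when $M_c$ is proportional to $L_c$, as for an atom in front of a mirror. Attractivity with one or two loops is also left open, as are networks whose kernels are all continuous. It would be useful to identify classes of physical designs for which the time $T$ in Theorem \ref{thm:test} can be bounded in advance.

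\end{document}
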